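# Forward Looking Multiplicative Weights Beat the $1/\sqrt T$ Last-Iterate Rate in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Forward Looking Best-Response Multiplicative Weights Update method (FLBR-MWU) of Fasoulakis, Markakis, Pantazis and Varsos. This is an extra gradient method whose intermediate rate $\xi$ is much larger than its update rate $\eta$. We give an explicit schedule of the two rates, depending only on the number of iterations $T$, under which the last iterate has duality gap $O(\log n/T^{0.5597})$ in every $n\times n$ zero-sum game. The method uses no averaging, regularization or restarts, and the equilibrium need not be unique. This rate is polynomially faster than the tight $1/\sqrt T$ rate of projected extra gradient and optimistic gradient with constant steps, while optimistic multiplicative weights has no game-independent last-iterate rate at all. We also show what such a schedule requires. With bounded $\xi$, no game-independent rate exists. Under the original condition $\eta\xi<1$, the best rate over all schedules is $1/\sqrt T$, up to logarithmic factors.

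## 1 Introduction

This paper concerns the speed at which learning dynamics approach a Nash equilibrium of a zero-sum game. We measure the strategies that the players currently hold, rather than their time averages, and we ask for bounds that do not depend on the entries of the payoff matrix.

Two obstacles are known. For methods based on Euclidean projections, such as extra gradient and optimistic gradient with constant steps, the last-iterate duality gap is $\Theta(1/\sqrt T)$ [5, 11], with constants polynomial in the size of the game. For Multiplicative Weights Update (MWU) methods, the situation is worse. Optimistic MWU (OMWU) converges in each fixed game [7, 18], but it can have a constant gap after arbitrarily many iterations, already in $2\times2$ games [3]. The cause identified in [3] is that the method does not forget: its strategy is determined by the undiscounted sum of all past payoffs.

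Fasoulakis, Markakis, Pantazis and Varsos [9] proposed to give the intermediate step of extra gradient MWU a large rate $\xi$, so that it approximates a best response. They studied asymptotic convergence for games with a unique equilibrium, under the condition $\eta\xi<1$, and observed large speedups in experiments. They left open both a bound in terms of time and the effect of varying the two rates. Since FLBR-MWU also keeps the undiscounted sum of past payoffs, two questions arise: (i) can looking forward make up for not forgetting, and (ii) can it even lead to a rate better than $1/\sqrt T$? We answer both positively.

### 1.1 Our Contribution

We keep the update rule of [9] unchanged and only let its rates vary. The rates are positive, common to both players, and fixed in advance, with $\eta_t<1$.

- In Section 3, we prove that an explicit schedule attains a last-iterate gap of $O(\log n/T^{\alpha})$ in every game, where
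$$\alpha=\frac{\ln(1+\sqrt2)}{\ln(2+2\sqrt2)}=0.5597\ldots$$
Equivalently, $O((\log n/\varepsilon)^{1.787})$ iterations suffice for an $\varepsilon$-Nash equilibrium. We know of no earlier game-independent last-iterate bound below $1/\sqrt T$ for an unregularized MWU method. The same analysis gives a gap of $\tilde O(1/\sqrt T)$ with $\eta_t\xi_t\le1/2$ throughout. It also gives a horizon-free schedule with gap $\tilde O(1/\sqrt t)$ at every iteration $t$.

- In Section 4, we prove lower bounds for all schedules with $\eta_t\le1$. The worst-case gap is $\Omega(1/(1+\max_t\xi_t))$, so the large intermediate rate is indispensable. If $\eta_t\xi_t\le1$ throughout, the worst-case gap is $\Omega(1/\sqrt T)$. Hence the optimal exponent under the condition of [9] is exactly $1/2$, and any faster schedule must violate that condition.

The accelerated bound holds at a horizon chosen in advance, or at a geometric sequence of checkpoints, and is not claimed at the iterations in between. We do not know whether the exponent $\alpha$ is optimal.

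### 1.2 An Instructive Example

The discussion in this subsection is informal. For small $\delta>0$, consider the following variant of the hard game of [3], in which the row player maximizes:
$$R_\delta=\begin{pmatrix}u_0&u_0-\delta\\0&1-\delta\end{pmatrix},\qquad u_0=\frac{399}{400}.\tag{1}$$
The second row is the better one only when $y_2>u_0$. The second column has an advantage of at most $\delta$, so $y_2$ grows slowly. By the time it passes $u_0$, the probability of the second row has fallen to $e^{-\Omega(1/\delta)}$. An intermediate step with $\xi\ll1/\delta$ does not notice this row, and the column player overshoots.

This suggests a pessimistic count. Accuracy $\varepsilon$ requires $\sum_t\eta_t\approx1/\varepsilon$, so probabilities can become as small as $e^{-1/\varepsilon}$. Noticing an advantage of $\varepsilon$ at such a strategy takes $\xi\approx\varepsilon^{-2}$. With $\eta\approx1/\xi$, this makes $\varepsilon^{-3}$ iterations.

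We reduce the count in two ways. First, a strategy has tiny probability only if it does badly against the weighted average of past intermediate profiles, and that average is itself an approximate equilibrium. This lets us use $\xi\approx1/\varepsilon$ for most of the run and raise it only near the end, which leaves about $\varepsilon^{-2}$ iterations. Second, a recursive pattern of short and long updates accumulates a constant total rate in $O(\xi^{0.787})$ iterations instead of $O(\xi)$, with the same guarantee on progress.

### 1.3 Related Work

The closest work is by Fasoulakis, Markakis, Roussakis and Santorinaios [10]. They give a geometric rate for FLBR-MWU with game-dependent constants. They also show that, with rates tuned to $\varepsilon$, it reaches an $\varepsilon$-equilibrium within $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, with a constant depending only on $n$. As they note, those rates violate $\eta\xi<1$. For OMWU, game-dependent linear rates appear in [21, 13], and Zou [26] shows that even its best iterate has no polynomial rate with a dimension-free exponent.

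Last-iterate rates of $\tilde O(1/T)$ are available if the update rule is changed, by entropy regularization [6], by anchoring [23], or by playing running averages [4]. Acceleration through rates alone was obtained for *unconstrained* bilinear problems by Shugart and Altschuler [20] and by Wu, Zheng, Cai and Luo [22]. The latter also use different intermediate and update rates. In that setting, the iteration is linear and the analysis is spectral, which is not available here.

Several of our tools are borrowed. The recursive pattern is a shortened version of the silver stepsize schedule of Altschuler and Parrilo [1], and our inductive inequality is modeled on the gluing inequalities of [12, 25]. These works treat Euclidean gradient descent on a fixed function. Here the geometry is entropic and the function changes at every step. Viewing updates against best responses as descent on the duality gap goes back at least to [15], and smoothing the gap to [17]. The potential $E_t$ below is standard [2, 13]. The telescoping in Theorem 3 follows last-iterate analyses of subgradient methods [19, 24, 8], with a different comparison point.

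## 2 Basic Definitions

### 2.1 Zero-sum Games and the Duality Gap

A game is given by a matrix $R\in[0,1]^{n\times n}$ with $n\ge2$. Under mixed strategies $x,y\in\Delta_n$, the column player pays $x^TRy$ to the row player. The *duality gap* is
$$\mathrm{Gap}(x,y)=\max_i(Ry)_i-\min_j(R^Tx)_j\in[0,1].$$
A profile with gap at most $\varepsilon$ is an $\varepsilon$-Nash equilibrium.

To treat both players at once, we use von Neumann's symmetrization. Let $N=n^2$ and define the $N\times N$ matrix $A$ by $A_{(i,j),(k,l)}=R_{il}-R_{kj}$. Then $A^T=-A$, and the entries of $A$ lie in $[-1,1]$. For the product distribution $z=x\otimes y$,
$$(Az)_{(i,j)}=(Ry)_i-(R^Tx)_j .$$
Thus $\mathrm{Gap}(x,y)$ is the largest entry of $Az$. We often use that $v^TAv=0$ and $\|Av\|_\infty\le\|v\|_1$ for every vector $v$.

### 2.2 Multiplicative Weights and the KL Divergence

For $\theta\in\mathbb R^N$, let
$$\Lambda(\theta)=\ln\sum_ie^{\theta_i}=\max_{u\in\Delta_N}\{\langle u,\theta\rangle+\mathrm{Ent}(u)\},\tag{2}$$
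where $\mathrm{Ent}\ge0$ is the Shannon entropy. The maximizer is $p=\nabla\Lambda(\theta)$, with $p_i\propto e^{\theta_i}$. The function $\Lambda$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and $v^T\nabla^2\Lambda(\theta)v=\mathrm{Var}_p(v)\le\|v\|_\infty^2$.

The Kullback–Leibler divergence satisfies $\mathrm{KL}(u\|p)=\Lambda(\theta)-\langle u,\theta\rangle-\mathrm{Ent}(u)$. For $p'=\nabla\Lambda(\theta+v)$, this gives
$$\mathrm{KL}(p\|p')=\Lambda(\theta+v)-\Lambda(\theta)-\langle p,v\rangle=\int_0^1(1-s)\,v^T\nabla^2\Lambda(\theta+sv)v\,ds.\tag{3}$$

**Lemma 1.** *Let $p=\nabla\Lambda(\theta)$ and $p'=\nabla\Lambda(\theta+v)$, where $\|v\|_\infty\le\delta$. Then:*

- *(a) $\nabla^2\Lambda(\theta+v)\preceq e^{2\delta}\nabla^2\Lambda(\theta)$;*
- *(b) $\mathrm{KL}(p'\|p)\le e^{2\delta}\,\mathrm{KL}(p\|p')$;*
- *(c) $\mathrm{KL}(p\|p')\le\frac12e^{2\delta}\,\mathrm{Var}_p(v)$;*
- *(d) $\mathrm{KL}(p\|p')\le\delta^2/2$ and $\|p-p'\|_1\le\delta$.*

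Proofs missing from the main text are in the Appendix.

## 3 FLBR-MWU with Scheduled Rates

### 3.1 Definition of the Dynamics

Both players start from the uniform distribution. Iteration $t$ consists of the intermediate step
$$\hat x^t_i\propto x^{t-1}_ie^{\xi_t(Ry^{t-1})_i},\qquad\hat y^t_j\propto y^{t-1}_je^{-\xi_t(R^Tx^{t-1})_j},$$
followed by the update step
$$x^t_i\propto x^{t-1}_ie^{\eta_t(R\hat y^t)_i},\qquad y^t_j\propto y^{t-1}_je^{-\eta_t(R^T\hat x^t)_j}.$$
Constant rates give the method of [9], and $\xi_t=\eta_t$ gives the entropic method of [16]. In terms of $z_t=x^t\otimes y^t$ and $\hat z_t=\hat x^t\otimes\hat y^t$, the dynamics read
$$z_t=\nabla\Lambda(\theta_t),\qquad\hat z_t=\nabla\Lambda(\theta_{t-1}+\xi_tAz_{t-1}),\qquad\theta_t=AS_t,\qquad S_t=\sum_{s\le t}\eta_s\hat z_s.\tag{4}$$

A *block* is a run of consecutive iterations with the same intermediate rate $\xi$. Its *length* is the sum of its update rates. To define our blocks, let
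$$\rho=1+\sqrt2,\qquad r=1/\rho=\sqrt2-1,\qquad\nu=\log_\rho2=0.7864\ldots,\qquad W(H)=He^{-3H}.$$
Set $H_0=1/15$. For $k\ge1$, let $H_k>0$ be the solution of
$$2H_k+rW(H_k)=H_{k-1}.$$
It is unique because the left side is increasing in $H_k$.

**Definition 1.** Given $\xi\ge1$, let $J$ be the least index with $H_J\xi\le1/2$. Define sequences of update rates by
$$P_J=(H_J),\qquad P_{k-1}=\big(P_k,\ rW(H_k),\ P_k\big)\quad\text{for }k=J,\dots,1.$$
The entries of $P_k$ sum to $H_k$. The *silver block* with rate $\xi$ uses the update rates $P_0$.

**Lemma 2.** *A silver block with rate $\xi\ge1$ has at most $4\xi^\nu$ iterations.*

**Definition 2.** For an integer $B\ge1$, the *accelerated schedule* consists of $B$ silver blocks. Block $b$ has intermediate rate
$$B\left(\frac{B}{B-b+1}\right)^{9/8}.$$

### 3.2 Main Results

**Theorem 1.** *The accelerated schedule has at most $35B^{1+\nu}$ iterations. In every game $R\in[0,1]^{n\times n}$, its last iterate has gap at most $(64\ln n+19)/B$. Consequently, for every $T$ there is a schedule, depending only on $T$, such that*
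$$\mathrm{Gap}(x^T,y^T)\le C\,\frac{\ln n}{T^{\alpha}},\qquad\alpha=\frac1{1+\nu}=0.5597\ldots,$$
*in every game, where $C$ is an absolute constant.*

The proof uses the *energy* $E_t=\Lambda(\theta_t)$ and the *visible gap*
$$\varphi_\xi(z)=\frac1\xi\ln\sum_iz_ie^{\xi(Az)_i}.$$
The visible gap discounts profitable deviations that have tiny probability. By Jensen's inequality, $\varphi_\xi(z)\ge z^TAz=0$.

**Definition 3.** A block with rate $\xi$ and length $H$ has *error* $\gamma\ge0$ if, from every starting point,
$$E_{\rm end}\le E_{\rm start}-H\varphi_\xi(z_{\rm end})+\gamma.$$

The proof has three parts. The first shows that a silver block has error $H_0/\xi$, even though its longest update has constant size. The second converts bounds on block errors into a bound on the true gap of the last iterate. The third evaluates that bound for the accelerated schedule.

**Part 1: one block.** Fix $\xi$ and number the states of a block locally as $\theta_0,\dots,\theta_q$, with $\theta_0$ arbitrary. Let $h_i$ be the update rate used at state $i$. For $0\le i\le q$, put
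$$z_i=\nabla\Lambda(\theta_i),\qquad w_i=\nabla\Lambda(\theta_i+\xi Az_i),\qquad g_i=Aw_i,\qquad V_i=\mathrm{Var}_{z_i}(g_i),$$
$$E_i=\Lambda(\theta_i),\qquad f_i=\tfrac1\xi\Lambda(\theta_i+\xi Az_i)=\varphi_\xi(z_i)+E_i/\xi.$$
Thus $\theta_{i+1}=\theta_i+h_ig_i$ and $\|g_i\|_\infty\le1$. The vector $w_q$ appears only in the analysis. For $i<q$, let $K_i=\mathrm{KL}(z_i\|z_{i+1})$.

By (3), we have $\xi\langle w_i,Az_i\rangle=\xi\varphi_\xi(z_i)+\mathrm{KL}(w_i\|z_i)$. Using (3) again, together with skew-symmetry,
$$E_{i+1}-E_i=-h_i\langle w_i,Az_i\rangle+K_i\le-h_i\varphi_\xi(z_i)+K_i.\tag{5}$$
We have to pay for the terms $K_i$ of the long updates. To this end, define the *surplus*
$$\Gamma(p,q)=\sum_{i=p}^{q-1}\big[h_i(f_i-f_q)-K_i\big].$$

We first record two identities. Applying (3) at the point $\theta_i+\xi Az_i$ gives, for all $i,k$,
$$f_k-f_i=\langle g_i,z_i-z_k\rangle+Q_{ik},\qquad Q_{ik}=\frac{\langle w_i,\theta_k-\theta_i\rangle+\mathrm{KL}(w_i\|w_k)}{\xi}.\tag{6}$$
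If the $f_i$ were values of one convex function with gradients $-g_i$, then $Q_{ik}$ would be nonnegative. Here it can be negative, because the intermediate step starts from a moving point.

Next, for every distribution $u$,
$$h_i\langle g_i,u-z_i\rangle=\mathrm{KL}(u\|z_i)-\mathrm{KL}(u\|z_{i+1})+K_i.$$
Taking $u=z_k$, using (6) and summing, we obtain
$$\sum_{i=p}^{q-1}\big[h_i(f_i-f_k)-K_i\big]=\mathrm{KL}(z_k\|z_p)-\mathrm{KL}(z_k\|z_q)-\sum_{i=p}^{q-1}h_iQ_{ik}.\tag{7}$$

The next two lemmas supply the base case and the constants for an induction.

**Lemma 3.** *A single update with rate $h\le\min\{1/15,\,1/(2\xi)\}$ satisfies $\Gamma(0,1)\ge\frac12W(h)^2V_1-3h^3/\xi$.*

**Lemma 4.** *Let $0<H\le1/15$, $h=rW(H)$, $H'=2H+h$ and $\kappa=e^{3H}$. Put*
$$c=\frac{H+h}{\kappa H-h},\qquad\mu=1+c(1+\kappa).$$
*Then $\frac73H\le H'\le\rho H$, $\ 0<c\le\rho$, and $\rho^2e^{-7H}\le\mu\le\rho^2e^{-H}$.*

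**Theorem 2.** *For $0\le k\le J$ and every starting point, the $q$ updates of $P_k$ satisfy*
$$\Gamma(0,q)\ge\tfrac12W(H_k)^2V_q-3H_k^3/\xi.\tag{8}$$
*Consequently, a silver block has error $H_0/\xi$.*

*Proof.* We use downward induction on $k$. The case $k=J$ is Lemma 3.

Assume (8) for $P_k$, put $H=H_k$, and use the notation of Lemma 4, so that $H'=H_{k-1}$. In $P_{k-1}$, let the first copy of $P_k$ lead from state $0$ to state $a$. The middle update, of rate $h$, leads to $a+1$, and the second copy leads to $q$. Write
$$D=f_a-f_q,\qquad Y=\Gamma(a+1,q)-K_a.$$
By the definition of the surplus,
$$\Gamma(0,q)=\Gamma(0,a)+(H+h)D+Y.\tag{9}$$

To bound $D$ from below, apply (7) with $p=a$, once with comparison index $q$ and once with comparison index $a$:
$$Y+hD=\mathrm{KL}(z_q\|z_a)-\sum_{i=a}^{q-1}h_iQ_{iq},\qquad Y-HD=-\mathrm{KL}(z_a\|z_q)-\sum_{i=a}^{q-1}h_iQ_{ia}.$$
Since $\|\theta_q-\theta_a\|_\infty\le H+h\le\frac32H$, Lemma 1(b) gives $\mathrm{KL}(z_q\|z_a)\le\kappa\,\mathrm{KL}(z_a\|z_q)$. Adding $\kappa$ times the second identity to the first yields
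$$(1+\kappa)Y-(\kappa H-h)D\le-\sum_{i=a}^{q-1}h_i(Q_{iq}+\kappa Q_{ia}).\tag{10}$$

We now control the right side. By skew-symmetry,
$$\sum_{i=a}^{q-1}h_i\langle w_i,\theta_q-\theta_i\rangle=\sum_{i=a}^{q-1}h_i\langle w_i,\theta_a-\theta_i\rangle=\sum_{a\le i<j<q}h_ih_j\,w_i^TAw_j.$$
Let $d_i=\|w_i-w_q\|_1$. Then $|w_i^TAw_j|=|w_i^TA(w_j-w_i)|\le d_i+d_j$. Hence the last sum has absolute value at most $(H+h)\sum_{i=a}^{q-1}h_id_i$. Also, $\mathrm{KL}(w_i\|w_q)\ge d_i^2/2$ by Pinsker's inequality, and $\mathrm{KL}(w_i\|w_a)\ge0$. So the right side of (10) is at most
$$\frac1\xi\sum_{i=a}^{q-1}h_i\Big[(1+\kappa)(H+h)d_i-\frac{d_i^2}2\Big]\le\frac{(1+\kappa)^2(H+h)^3}{2\xi}\le\frac{7H^3}{\xi}.$$
The last step uses $\kappa\le e^{1/5}$ and $H+h\le\sqrt2H$.

Multiplying (10) by $c$, and using $7c\le7\rho<17$, gives $(H+h)D\ge c(1+\kappa)Y-17H^3/\xi$. We substitute this in (9) and apply the induction hypothesis to both copies of $P_k$:
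$$\begin{aligned}\Gamma(0,q)&\ge\Gamma(0,a)+\mu\big(\Gamma(a+1,q)-K_a\big)-17H^3/\xi\\&\ge\Big[\tfrac12W(H)^2V_a-\mu K_a\Big]+\tfrac12\mu W(H)^2V_q-\big(3(1+\mu)+17\big)H^3/\xi.\end{aligned}$$

We estimate the three terms with Lemma 4. The bracket is nonnegative: by Lemma 1(c), $\rho r=1$ and $2h\le H$,
$$\mu K_a\le\tfrac12\rho^2e^{2h-H}r^2W(H)^2V_a\le\tfrac12W(H)^2V_a.$$
For the second term,
$$W(H')^2\le\rho^2H^2e^{-14H}=\rho^2e^{-8H}W(H)^2\le\mu W(H)^2.$$
For the third, $3(1+\rho^2)+17<38<3(7/3)^3$, so the loss is at most $3H'^3/\xi$. This proves (8) for $P_{k-1}$.

Finally, consider any block of length $H_0$ with $\Gamma(0,q)\ge-3H_0^3/\xi$, as holds for $P_0$. Since $|E_i-E_q|\le H_0$, we have $\varphi_\xi(z_i)\ge\varphi_\xi(z_q)+f_i-f_q-H_0/\xi$. Summing (5) gives
$$E_q-E_0\le-H_0\varphi_\xi(z_q)-\Gamma(0,q)+\frac{H_0^2}\xi\le-H_0\varphi_\xi(z_q)+\frac{H_0}\xi.\tag{11}$$
This is the claimed error bound. $\square$

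**Part 2: from blocks to the last iterate.** The visible gap can be far smaller than the true gap. The next theorem shows that the intermediate rate has to be very large only when little of the run remains.

**Theorem 3.** *Run the dynamics from the uniform profile through $B$ blocks, with rates $\xi_b$, lengths $\ell_b>0$ and errors $\gamma_b$. Put*
$$\sigma_b=\sum_{j>b}\ell_j,\qquad\tau=\sigma_0,\qquad L=2\ln n,$$
*and let $M\ge L+\sum_b\gamma_b$. Then the last iterate has gap at most*
$$\frac L\tau+\sum_{b=1}^B\frac{\gamma_b}{\sigma_{b-1}}+\tau M\sum_{b=1}^{B-1}\frac{\ell_b}{\xi_b\,\sigma_b\,\sigma_{b-1}}+\frac{M+\tau}{\xi_B}.\tag{12}$$

*Proof.* In this proof, $z_b,\theta_b,S_b,E_b$ denote values at the end of block $b$. Let $\varphi_b=\varphi_{\xi_b}(z_b)$ and $\tau_b=\tau-\sigma_b=\|S_b\|_1$.

We have $E_0=L$, and Definition 3 gives $E_b\le M$. Moreover,
$$\langle S_b,\theta_b\rangle=S_b^TAS_b=0,$$
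so $E_b\ge0$ by (2) with $u=S_b/\tau_b$.

Fix $1\le b<B$. The key choice is the comparison point
$$u=\frac{S_b+\xi_bz_b}{\tau_b+\xi_b}=\beta\,\frac{S_b}{\tau_b}+(1-\beta)z_b,\qquad\beta=\frac{\tau_b}{\tau_b+\xi_b}.$$
Its true gap is controlled by the visible gap of $z_b$. Indeed, $(\tau_b+\xi_b)Au=\theta_b+\xi_bAz_b$, so
$$\max_i(Au)_i\le\frac{\Lambda(\theta_b+\xi_bAz_b)}{\tau_b+\xi_b}=\frac{E_b+\xi_b\varphi_b}{\tau_b+\xi_b}\le\varphi_b+\frac M{\xi_b}.$$
By concavity of the entropy and $\langle S_b,\theta_b\rangle=0$, we also have
$$\langle u,\theta_b\rangle+\mathrm{Ent}(u)\ge(1-\beta)E_b\ge E_b-\frac{\tau_bM}{\xi_b}.$$
The vector $S_B-S_b$ is nonnegative with total mass $\sigma_b$. Hence, by (2),
$$E_B\ge\langle u,\theta_b\rangle+\mathrm{Ent}(u)-\langle S_B-S_b,Au\rangle\ge E_b-\sigma_b\varphi_b-\frac{\tau M}{\xi_b}.\tag{13}$$

Let $X_b=E_b-E_B$. Definition 3 says that $X_{b-1}\ge X_b+\ell_b\varphi_b-\gamma_b$. For $b<B$, we bound $\varphi_b$ from below by (13) and divide by $\sigma_{b-1}=\sigma_b+\ell_b$:
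$$\frac{X_{b-1}}{\sigma_{b-1}}\ge\frac{X_b}{\sigma_b}-\frac{\tau M\ell_b}{\xi_b\sigma_b\sigma_{b-1}}-\frac{\gamma_b}{\sigma_{b-1}}.$$
For $b=B$, we have directly $X_{B-1}/\sigma_{B-1}\ge\varphi_B-\gamma_B/\sigma_{B-1}$. Adding these inequalities and using $X_0\le L$ shows that $\varphi_B$ is at most the first three terms of (12).

Finally, for every $i$ we have $(\theta_B)_i+\xi_B(Az_B)_i\le E_B+\xi_B\varphi_B$ and $(\theta_B)_i\ge-\tau$. So the gap is at most $\varphi_B+(M+\tau)/\xi_B$. $\square$

**Part 3: the accelerated schedule.**

*Proof of Theorem 1.* Index the blocks backwards by $k=B-b+1$. Then
$$1/\xi_b=k^{9/8}B^{-17/8},\qquad\sigma_{b-1}=kH_0,\qquad\tau=B/15.$$
By Theorem 2, $\gamma_b=H_0/\xi_b\le H_0/B$, so we may take $M=L+1$.

The first term of (12) equals $15L/B$, and the last is at most $(M+1)/B$. The second is
$$B^{-17/8}\sum_{k=1}^Bk^{1/8}\le\frac1B,$$
and the third is
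$$MB^{-9/8}\sum_{k=2}^B\frac{k^{9/8}}{k(k-1)}\le2MB^{-9/8}\sum_{k=1}^Bk^{-7/8}\le\frac{16M}B.$$
The total is at most $(32L+19)/B=(64\ln n+19)/B$.

By Lemma 2 and $9\nu/8<0.885$, the number of iterations is at most
$$4B^{17\nu/8}\sum_{k=1}^Bk^{-9\nu/8}\le\frac{4B^{1+\nu}}{1-9\nu/8}\le35B^{1+\nu}.$$

Given $T\ge35$, take $B=\lfloor(T/35)^\alpha\rfloor$ and fill the remaining iterations with $\eta_t=T^{-2}$ and $\xi_t=1$. By Lemma 1(d), these change the gap by at most $1/T$ in total. For $T<35$, the bound holds because the gap is at most $1$. $\square$

**Remark 1.** If the horizon is unknown, run the accelerated schedules for $B=2,4,8,\dots$ in succession, without resetting the strategies. Apply Theorem 3 at the end of the run with $B=2^j$, where $2^jH_0\le\tau\le2^{j+1}H_0$ and $M=L+j$. The blocks of the last run contribute $O(M2^{-j})$, as above. The earlier blocks have $\sigma_b\ge2^jH_0$ and $\sum_b\ell_b/\xi_b\le jH_0$, so they contribute $O(jM2^{-j})$. Thus one infinite schedule attains the bound of Theorem 1 at all these checkpoints, up to a factor $O(\log^2T)$.

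Theorem 3 also applies to simpler blocks.

**Theorem 4.** *In every game $R\in[0,1]^{n\times n}$, the following hold with absolute constants.*

- *(a) For every $T\ge2$, a schedule depending only on $T$, with $\eta_t\xi_t\le1/2$ for all $t$, gives $\mathrm{Gap}(x^T,y^T)=O(\ln n\cdot\ln^{3/2}T/\sqrt T)$.*
- *(b) The schedule $\eta_t=1/(2\sqrt t)$, $\xi_t=t^2$ gives $\mathrm{Gap}(x^t,y^t)=O(\ln(nt)/\sqrt t)$ at every $t\ge1$.*

Part (b) is close to known last-iterate bounds for nonsmooth mirror descent [14], which corresponds to $\xi=\infty$. We include it because it holds at every iteration.

## 4 Limits on the Choice of Rates

We now show that the unusual features of the accelerated schedule are necessary.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For all positive rates $(\eta_t,\xi_t)_{t\le T}$ with $\eta_t\le1$, some game $R\in[0,1]^{2\times2}$ has*
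$$\mathrm{Gap}(x^T,y^T)\ge c_0\max\left\{\frac1{1+\sum_t\eta_t},\ \frac1{\sqrt{1+\sum_t\eta_t\xi_t}},\ \frac1{1+\max_t\xi_t}\right\}.$$

*Proof.* Let $\tau_t=\sum_{s\le t}\eta_s$ and $\tau=\tau_T$. The first two bounds use the game $R=\lambda\,\mathrm{diag}(1,1/3)$ with $0<\lambda\le1$. Its equilibrium is $x^*=y^*=(1/4,3/4)$, and
$$\mathrm{Gap}(x,y)\ge\tfrac\lambda3\big(|x_1-\tfrac14|+|y_1-\tfrac14|\big).\tag{14}$$

**Effect of the update rate ($\eta$).** Take $\lambda=\min\{1,1/(2\tau)\}$. Iteration $t$ changes $\ln(x_1/x_2)$ by at most $\lambda\eta_t$. So the final value of $x_1$ is at least $1/(1+e^{1/2})>3/8$. By (14), the gap is at least $\lambda/24$.

**Effect of the product ($\eta\xi$).** Take $\lambda=\min\{1,(8\sum_t\eta_t\xi_t)^{-1/2}\}$ and $z^*=x^*\otimes y^*$. Since $Az^*=0$, we have $\langle z^*,\theta_t\rangle=0$, and therefore $\mathrm{KL}(z^*\|z_t)=E_t-\mathrm{Ent}(z^*)$.

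Let $v=Az_{t-1}$, so that $\|v\|_\infty\le\lambda$. Then
$$\langle\hat z_t,v\rangle=\langle\hat z_t-z_{t-1},v\rangle=\int_0^{\xi_t}v^T\nabla^2\Lambda(\theta_{t-1}+sv)v\,ds\le\xi_t\lambda^2.$$
By the equality in (5), $E_t\ge E_{t-1}-\eta_t\xi_t\lambda^2$. As $\mathrm{KL}(z^*\|z_0)>1/4$, it follows that $\mathrm{KL}(z^*\|z_T)>1/8$.

Suppose that the final profile $(x,y)$ had gap below $\lambda/30$. By (14), $|x_1-\frac14|+|y_1-\frac14|<\frac1{10}$, so both $x_1x_2$ and $y_1y_2$ exceed $1/8$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(z^*\|z_T)\le\frac{(x_1-1/4)^2}{x_1x_2}+\frac{(y_1-1/4)^2}{y_1y_2}<\frac8{100},$$
a contradiction. So the gap is at least $\lambda/30$.

**Effect of the intermediate rate ($\xi$).** Let $\Xi=\max_t\xi_t$. If $\tau<\max\{3200,32\Xi\}$, the third bound follows from the first. Otherwise, use the game (1) with $\delta=16/\tau$, so that $\delta\Xi\le1/2$.

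Let $p_t=\ln(x_2^t/x_1^t)$, $q_t=\ln(y_2^t/y_1^t)$ and $\psi(s)=1/(1+e^{-s})$. The dynamics start at $p_0=q_0=0$ and read
$$\hat p_t=p_{t-1}+\xi_t(\psi(q_{t-1})-u_0),\qquad\hat q_t=q_{t-1}+\xi_t(\delta-\psi(p_{t-1})),$$
$$p_t=p_{t-1}+\eta_t(\psi(\hat q_t)-u_0),\qquad q_t=q_{t-1}+\eta_t(\delta-\psi(\hat p_t)).$$
In particular, $q_t\le\delta\tau_t$.

Call iteration $t$ *early* if $\tau_{t-1}\le\tau/32$. In an early iteration, $q_{t-1}$ and $\hat q_t$ are at most $1$. Since $\psi(1)-u_0<-1/5$, induction gives $p_t\le-\tau_t/5$ and $\hat p_t\le-\tau_{t-1}/5$. The last early iteration ends with $\tau_t>\tau/32$, and hence with $p_t\le-\tau/160$.

As $\psi-u_0\le1/400$, every later value of $p_t$ and $\hat p_t$ is at most
$$-\frac\tau{160}+\frac{\tau+\Xi}{400}\le-\frac\tau{320}.$$
Using $\psi(s)\le e^s$, $\eta_t\le1$ and $\tau\ge3200$, we obtain
$$\sum_t\eta_t\psi(\hat p_t)\le e^{1/5}\int_0^\infty e^{-s/5}ds+\tau e^{-\tau/320}<7.$$
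Thus $q_T\ge16-7=9$, while $p_T\le0$. At the final profile, the row player gains
$$x_1(y_2-u_0)\ge\tfrac12\big(\tfrac1{400}-e^{-9}\big)>10^{-3}$$
by switching to the second row. The gap is at least this gain. $\square$

**Remark 2.** Theorems 4(a) and 5 show that the best rate under the condition $\eta_t\xi_t<1$ is $\tilde\Theta(1/\sqrt T)$. The third bound shows that no fixed pair $(\eta,\xi)$ has a game-independent rate. It also shows that entropic extra gradient with $\xi_t=\eta_t\le1$ has none, for any sequence of rates. This is the extra gradient counterpart of a conjecture made in [3] for optimistic methods. For general schedules with $\eta_t\le1$, the optimal exponent lies in $[\alpha,1]$, and its value remains open.

## Appendix: Omitted Proofs

**Proof of Lemma 1.** We have $p'_i\le e^{2\delta}p_i$ for all $i$. Hence, for every vector $g$,
$$\mathrm{Var}_{p'}(g)\le\sum_ip'_i(g_i-\langle p,g\rangle)^2\le e^{2\delta}\mathrm{Var}_p(g),$$
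which is (a). Any two points of the segment from $\theta$ to $\theta+v$ are within distance $\delta$. So (b) and (c) follow by applying (a) under the integral in (3). The quadratic form in that integral is at most $\delta^2$, which gives the first part of (d). The second part follows from Pinsker's inequality. $\square$

**Proof of Lemma 2.** For $k\ge1$, the ratio $H_{k-1}/H_k=2+re^{-3H_k}$ is at least $2+re^{-1/5}>7/3$. Hence $\sum_{k\ge1}H_k\le\frac34H_0=\frac1{20}$. The same ratio is also at least $\rho e^{-3H_k}$, since $2+r=\rho$. Therefore
$$H_k\le H_0e^{3/20}\rho^{-k}\le\rho^{-k}/2.$$
So $J\le\lceil\log_\rho\xi\rceil$, and the block has $2^{J+1}-1\le4\xi^\nu$ iterations. $\square$

**Proof of Lemma 3.** Let
$$G=\int_0^1\nabla^2\Lambda(\theta_0+shg_0)\,ds,\qquad|v|^2=v^TGv,\qquad d=\|w_0-w_1\|_1.$$
Then $z_1-z_0=hGg_0$ and $|g_0-g_1|\le\|g_0-g_1\|_\infty\le d$. Moreover,
$$|\langle w_1,\theta_0-\theta_1\rangle|=h\,|w_1^TA(w_0-w_1)|\le hd.$$
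By (6) and Pinsker's inequality,
$$f_0-f_1\ge h\,g_1^TGg_0+\frac1\xi\Big(\frac{d^2}2-hd\Big).$$

Next, (3) gives $K_0+\mathrm{KL}(z_1\|z_0)=h^2|g_0|^2$, and Lemma 1(b) gives $K_0\le e^{2h}\mathrm{KL}(z_1\|z_0)$. Hence
$$K_0\le\tfrac12(1+\tanh h)h^2|g_0|^2\le\tfrac12(1+h)h^2|g_0|^2.$$
By Lemma 1(a),
$$W(h)^2V_1\le h^2e^{-4h}|g_1|^2\le(1-2h)h^2|g_1|^2.$$
Combining these estimates,
$$\Gamma(0,1)-\tfrac12W(h)^2V_1\ge\frac h\xi\Big(\frac{d^2}2-hd\Big)-\frac{h^2}2\Big(|g_0-g_1|^2+h|g_0|^2-2h|g_1|^2\Big).$$

Since $|g_0|^2\le2|g_1|^2+2|g_0-g_1|^2$, the last parenthesis is at most $(1+2h)d^2$. The assumptions on $h$ give $h\xi(1+2h)/2\le1/3$. So the right side is at least
$$\frac h\xi\Big(\frac{d^2}6-hd\Big)\ge-\frac{3h^3}{2\xi}.\qquad\square$$

**Proof of Lemma 4.** Let $s=h/H=re^{-3H}$. Since $re^{-1/5}>1/3$, we have $s\in[1/3,r]$. This gives the bounds on $H'=(2+s)H$, as well as
$$0<c=\frac{1+s}{\kappa-s}\le\frac{1+r}{1-r}=\rho.$$

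We have $\mu=1+(1+s)\frac{1+\kappa}{\kappa-s}$. For fixed $s$ and $\kappa\ge1$, the derivative of $\ln\frac{1+\kappa}{\kappa-s}$ with respect to $\ln\kappa$ is
$$\frac\kappa{1+\kappa}-\frac\kappa{\kappa-s}\in\Big[\frac12-\frac1{1-r},\ 0\Big]\subset\Big[-\frac43,\ 0\Big].$$
At $\kappa=1$, the expression for $\mu$ equals $m(s)=\frac{3+s}{1-s}$. Therefore
$$m(s)e^{-4H}\le\mu\le m(s).$$

Now $m(r)=\rho^2$. The derivative of $\ln m$ with respect to $\ln s$ is $\frac{4s}{(3+s)(1-s)}$, which lies in $[1/2,1]$ for $s\in[1/3,r]$. As $\ln(r/s)=3H$, we get
$$\rho^2e^{-3H}\le m(s)\le\rho^2e^{-3H/2}.$$
The bounds on $\mu$ follow. $\square$

**Proof of Theorem 4.** (a) A *flat block* with rate $\xi$ consists of $q=\lceil2H_0\xi\rceil$ updates of equal rate $h=H_0/q$, so that $h\xi\le1/2$. By Lemma 3, $h(f_i-f_{i+1})\ge K_i-3h^3/\xi$ for each $i$. Hence
$$\sum_{i<q}h(f_i-f_q)=\sum_{i<q}(i+1)h(f_i-f_{i+1})\ge\sum_{i<q}K_i-\frac{3q^2h^3}\xi.$$
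So $\Gamma(0,q)\ge-3H_0^3/\xi$, and by (11) the block has error $H_0/\xi$.

Use $B\ge2$ flat blocks with $\xi_b=B^2/(B-b+1)$. They contain $O(B^2\ln B)$ iterations. With $M=L+1$, the bound (12) is at most
$$\frac{15L}B+\frac1B+\frac MB\sum_{k=2}^B\frac1{k-1}+\frac{M+1}B=O\Big(\frac{\ln n\,\ln B}B\Big).$$
Choose $B=\Theta(\sqrt{T/\ln T})$ and fill the remaining iterations as in the proof of Theorem 1. For bounded $T$, the claim is trivial.

(b) Consider one update with rate $h$ and $\xi\ge1$. By Lemma 1(d), $K_0\le h^2/2$ and $\|z_1-z_0\|_1\le h$. Since $\Lambda$ is $1$-Lipschitz,
$$|\varphi_\xi(z_1)-\varphi_\xi(z_0)|\le h+2h/\xi\le3h.$$
By (5), the update is a block with error $4h^2$.

Fix $T$ and apply Theorem 3 to the first $T$ iterations, each taken as a block. Then $\gamma_t=1/t$, and we may take $M=L+1+\ln T$. Also $\sqrt T/2\le\tau\le\sqrt T$ and $\sigma_t\ge(T-t)/(2\sqrt T)$. The bound (12) is at most
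$$\frac{2L}{\sqrt T}+2\sqrt T\sum_{t=1}^T\frac1{t(T-t+1)}+2MT^{3/2}\sum_{t=1}^{T-1}\frac1{t^2(T-t)^2}+\frac{M+\sqrt T}{T^2}.$$
The two sums are $O((1+\ln T)/T)$ and $O(T^{-2})$, respectively. So the total is $O(\ln(nT)/\sqrt T)$. $\square$
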